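# The Cost of Adaptation in $L_2$ Boosting: Sharp Iteration Counts for Design-Independent Penalties

Claude

*Autonomous unpublished manuscript*

This article determines how many iterations $L_2$Boost needs to adapt to unknown smoothness. The learner is a penalized least squares fit or a kernel gradient step. Its quadratic penalty is arbitrary and may change with the sample size $n$, but not with the design. We consider Gaussian regression on $[0,1]^d$, in-sample squared error, and the worst case over a class of deterministic designs. With step sizes at most 1, minimax rates for all Hölder orders in $[\nu_1,\nu_2]$ cost $n^{L+o(1)}$ iterations on nearly uniform designs and $n^{2L+o(1)}$ on arbitrary designs. The exponent $L$ is explicit and sharp, and it grows like $\frac12\log\nu_2$. Hence no such learner adapts to all higher orders of smoothness in polynomially many iterations, even with oracle stopping. Long steps remove this barrier on nearly uniform designs: in exact arithmetic, for any $\delta>0$, a suitable learner and a predetermined schedule adapt to all orders $\nu\ge\nu_1$ within $n^\delta$ iterations.

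KEY WORDS: Adaptive estimation; Early stopping; Iteration complexity; Kernel gradient descent; Minimax rate; Shrinkage.

## 1. INTRODUCTION

Refitting residuals turns one fixed smoother into a whole family of estimators (Tukey 1977; Friedman 2001). Bühlmann and Yu (2003) proposed a strong reason to use this family. Their theorem 3 states that a boosted smoothing spline of order $r$ attains the minimax rate for every integer smoothness $\nu\ge r$, after $O(n^{2r/(2\nu+1)})$ iterations. A single learner and $O(n)$ iterations would thus handle every higher order of smoothness.

This idea has grown into a general theory of early stopping (Bauer, Pereverzev, and Rosasco 2007; Yao, Rosasco, and Caponnetto 2007; Blanchard and Mücke 2018). It is also the usual ground for preferring gradient descent to ridge regression, whose rate saturates (Li, Zhang, and Lin 2023). However, these results, like the original proof, measure smoothness by the decay of the target's coefficients in the eigenbasis of the learner. Such decay is not ordinary smoothness. It involves boundary conditions (Rice and Rosenblatt 1983; Karvonen, Santin, and Wenzel 2025), and the eigenbasis changes with the design.

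The boundary behavior of one smoother can be repaired by choosing another. We therefore ask the question for all of them at once. Is there any penalty, chosen before seeing the design, whose boosted fit adapts to ordinary smoothness, and how many iterations does the best one need? For Gaussian errors, in-sample loss, and quadratic penalties, we obtain three results.

1. On nearly uniform designs and with steps in $[0,1]$, the optimal exponent of the number of iterations is an explicit quantity $L(\nu_1,\nu_2)$. It diverges as $\nu_2\to\infty$, so adaptation to all higher orders has superpolynomial cost.
2. If all designs are allowed, then the optimal exponent is exactly $2L(\nu_1,\nu_2)$.
3. On nearly uniform designs, unrestricted step sizes reduce the exponent to 0, even for $\nu_2=\infty$.

The closest earlier lower bound that we know is due to Ma and Belkin (2017). They showed that gradient descent with a very smooth kernel, such as the Gaussian, needs superpolynomially many steps to fit rough functions. There the fast decay of the eigenvalues is a property of the chosen kernel. Here we assume nothing about eigenvalues or eigenfunctions, and we prove that statistical optimality forces the decay. Result 3 uses the big-step-little-step idea of Kelner et al. (2022).

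Section 2 defines the procedures. Sections 3, 4, and 5 present the three results, and Section 6 discusses their scope. All proofs are collected in the Appendix.

## 2. $L_2$BOOST WITH A DESIGN-INDEPENDENT PENALTY

We observe
$$Y_i=f(x_i)+\varepsilon_i,\qquad \varepsilon_1,\dots,\varepsilon_n\ \text{iid }\mathcal N(0,\sigma^2),\tag{1}$$
where $\sigma>0$ is fixed and known and the design $\mathbf x=(x_1,\dots,x_n)$ in $[0,1]^d$ is deterministic. Put $\langle g,h\rangle_n=n^{-1}\sum_i g(x_i)h(x_i)$. Let $\mathcal H^\nu$ be the unit Hölder ball of order $\nu>0$, for which the minimax rate is $n^{-2\nu/(2\nu+d)}$ (Stone 1982).

A *penalty* is a positive semidefinite quadratic form $J$ on a linear space $\mathcal G$ of functions. Both may depend on $n$, but not on $\mathbf x$. The penalty induces the quadratic form
$$J_{\mathbf x}(v)=\inf\{J(g):g\in\mathcal G,\ g(x_i)=v_i\text{ for all }i\}$$
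on the restriction of $\mathcal G$ to the design. Let $\phi_1,\dots,\phi_n$ be eigenvectors of this form, orthonormal for $\langle\cdot,\cdot\rangle_n$, with eigenvalues $0\le\rho_1\le\dots\le\rho_n\le\infty$. The value $\infty$ is assigned to vectors orthogonal to $\mathcal G$.

The learner $\mathcal S$ is given by $\mathcal S\phi_i=\lambda_i\phi_i$, with one of two choices:

- $\lambda_i=1/(1+\rho_i)$. This is the penalized least squares fit, which minimizes $\|Y-g\|_n^2+J(g)$. Examples are smoothing splines, thin-plate splines, P-splines with fixed knots, and kernel ridge regression.
- $\lambda_i=\min(1,1/\rho_i)$. If $J$ is the squared reproducing kernel norm of a kernel $K$ with $K(x,x)\le1$, then $\mathcal S=(K(x_i,x_j)/n)_{i,j}$, and boosting is kernel gradient descent.

With step sizes $\eta_1,\eta_2,\dots$, the algorithm is
$$\widehat F_0=0,\qquad \widehat F_m=\widehat F_{m-1}+\eta_m\mathcal S(Y-\widehat F_{m-1}).$$
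Ordinary $L_2$Boost has $\eta_m=1$, and shrinkage has $\eta_m<1$. In the eigenbasis,
$$\widehat F_m=\sum_i w_i\langle Y,\phi_i\rangle_n\phi_i,\qquad w_i=1-\prod_{j\le m}(1-\eta_j\lambda_i).\tag{2}$$

For the lower bounds we give the algorithm a budget of $M\ge1$ iterations and an oracle:
$$R_M(f,\mathbf x)=\mathbb E\inf_{\eta\in[0,1]^M}\|\widehat F_M-f\|_n^2 .$$
Zero steps are allowed, so this bounds from below the risk of every stopping rule and every shrinkage schedule, including those that use $Y$ and $f$. Penalties $J_n$ with budgets $M_n$ *adapt on $[\nu_1,\nu_2]$ over the design classes $\mathcal D_n$* if
$$\sup_{\mathbf x\in\mathcal D_n}\ \sup_{f\in\mathcal H^\nu}R_{M_n}(f,\mathbf x)\le n^{-2\nu/(2\nu+d)+o(1)}\quad\text{for each real }\nu\in[\nu_1,\nu_2].\tag{3}$$

For the upper bounds we use no oracle and lose no factor $n^{o(1)}$. The iteration $\hat m$ minimizes the criterion of Mallows (1973),
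$$C_p(m)=\|Y-\widehat F_m\|_n^2+2\sigma^2n^{-1}\textstyle\sum_iw_i,$$
over a predetermined set of $O(\log n)$ iterations.

## 3. $L_2$ BOOSTING ON NEARLY UNIFORM DESIGNS

### 3.1 Theory

For $B>1$, let $\mathcal U_n(B)$ consist of the designs for which every axis-parallel cube $Q\subset[0,1]^d$ of volume $|Q|\ge(\log n)^2/n$ contains between $n|Q|/B$ and $Bn|Q|$ points. Define
$$a(\nu)=\frac d{2\nu+d},\qquad s(a)=\frac{1-a}{2a}.$$
Thus $s(a(\nu))=\nu/d$, and the minimax rate is $n^{a(\nu)-1}$. For $0<\nu_1<\nu_2<\infty$, put $a_-=a(\nu_2)$, $a_+=a(\nu_1)$, and
$$L=L(\nu_1,\nu_2)=\int_{a_-}^{a_+}\max\{s(a),1/2\}\,da.\tag{4}$$
When $\nu_1\ge d/2$, this equals
$$L=\frac12\left(\log\frac{2\nu_2+d}{2\nu_1+d}-\frac d{2\nu_1+d}+\frac d{2\nu_2+d}\right).$$

**Theorem 1 (Cost of Adaptation).** In model (1), fix $B>1$ and $0<\nu_1<\nu_2<\infty$.

a. If design-independent penalties $J_n$ with budgets $M_n$ adapt on $[\nu_1,\nu_2]$ over $\mathcal U_n(B)$, then
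$$\liminf_{n\to\infty}\frac{\log M_n}{\log n}\ge L.$$

b. For every $\delta>0$ there are design-independent penalties with the following property. $L_2$Boost with the penalized least squares learner and unit steps, stopped by $C_p$, has $\hat m\le n^{L+\delta}$ for large $n$, and for each $\nu\in[\nu_1,\nu_2]$,
$$\sup_{\mathbf x\in\mathcal U_n(B)}\ \sup_{f\in\mathcal H^\nu}\mathbb E\|\widehat F_{\hat m}-f\|_n^2=O(n^{-2\nu/(2\nu+d)}).\tag{5}$$

Letting $\nu_2\to\infty$ in part a gives the following.

**Corollary 1.** If (3) holds over $\mathcal U_n(B)$ for every real $\nu\ge\nu_1$, then $\log M_n/\log n\to\infty$.

The proof of part a uses only regular grids from which a small fraction of points has been deleted. Their fill distance is at most $2\sqrt d$ times their minimal spacing, so they satisfy assumption (A) of Bühlmann and Yu (2003). The proof also allows $J_n$ to be multiplied by a positive number that depends on the design. It therefore covers the practice of calibrating the learner by its degrees of freedom.

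In particular, if the adaptation described in their theorem 3 is required for all real $\nu\ge r$, uniformly over Hölder balls and over these designs, then neither the smoothing spline nor any other learner of Section 2 provides it.

### 3.2 Where the Exponent Comes From

The following explanation is informal. Direction $\phi_i$ is fitted after about $\rho_i$ iterations, and smoothness $\nu$ calls for stopping at direction $N=n^{a(\nu)}$. Take a component of $f$ at an earlier index $k$, of size $k^{-\nu/d}$. A small ripple in the design rotates the eigenvectors and moves a fraction of order $\rho_k/\rho_N$ of this component beyond index $N$. The resulting bias is tolerable only if
$$\rho_N/\rho_k\gtrsim(N/k)^{\nu/d}.$$

So the slope of $\log\rho_i$ against $\log i$ must be at least $s(a)$ near $i=n^a$. Controlling the variance requires a slope of at least $1/2$. Each order of smoothness constrains a different part of the spectrum, and adding the constraints gives (4). The main work is to produce a suitable ripple when nothing is known about the eigenvectors.

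## 4. $L_2$ BOOSTING ON ARBITRARY DESIGNS

Now allow all designs in $[0,1]^d$, including those with repeated points and sparsely sampled regions. The minimax rate is unchanged, but the cost of adaptation is squared.

**Theorem 2.** With $\mathcal U_n(B)$ replaced by the class of all designs, both parts of Theorem 1 hold with $2L$ in place of $L$.

In this theorem the penalty, including its scale, is independent of the design.

## 5. BOOSTING WITH LONG STEPS

The penalty constructed for Theorem 1b has eigenvalues in clusters. On nearly uniform designs the locations of the clusters are known up to constant factors, and a step schedule can exploit this.

**Theorem 3.** In model (1), fix $B>1$, $\nu_1>0$, and $\delta>0$. There are a design-independent penalty and positive step sizes, depending only on $(n,d,B,\nu_1,\delta)$, with the following property. Boosting the penalized least squares learner, stopped by $C_p$, has $\hat m\le n^\delta$ for large $n$ and satisfies (5) for every $\nu\ge\nu_1$.

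Together with Corollary 1, this gives a superpolynomial separation between shrinkage and long steps, even when each is paired with its best penalty. Theorem 3 counts calls to the learner in exact arithmetic. Some of its steps are extremely large, and we make no claim of numerical stability.

## 6. DISCUSSION AND CONCLUDING REMARKS

Independence of the design is essential to the lower bounds. To see this, orthonormalize the monomials on the design in order of degree, and set $\lambda_i=1/i$. By Jackson's theorem, the first $i$ vectors approximate $f\in\mathcal H^\nu$ with error $O(i^{-\nu/d})$. After $m$ unit steps the squared bias is therefore $O(m^{-2\nu/d})$, and the variance is $O(m/n)$. Hence $m\asymp n^{a(\nu)}$ suffices.

Our lower bounds are worst-case statements over deterministic designs. We have not proved them for iid designs, and they do not cover trees or locally normalized kernel smoothers. Within this scope, we draw three conclusions.

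1. Boosting can adapt to any bounded range of smoothness, and the exponent of its cost is now known exactly.
2. Bühlmann and Yu (2003) presented slow growth of complexity and adaptation as two findings. The proof of Theorem 1 shows that the second requires the first, and quantifies how slow the growth must be.
3. Adaptation to all higher orders at polynomial cost requires leaving the standard setting. Long steps suffice on nearly uniform designs, and so does a penalty built from the design.

## APPENDIX: PROOFS

Constants in $\lesssim$ do not depend on $n$, the design, or $f$. Throughout, $n$ is large and noninteger indices are rounded up. We write $\Pi_k$ for the projection onto $\phi_1,\dots,\phi_k$, and
$$T_k(f)=\|f-\Pi_kf\|_n,\qquad \tau_i=\max(1,\rho_i).$$
For both learners, $1/(2\tau_i)\le\lambda_i\le1/\tau_i$. Put $\mu_i=\langle f,\phi_i\rangle_n$ and $z_i=\langle\varepsilon,\phi_i\rangle_n$. The $z_i$ are iid $\mathcal N(0,\sigma^2/n)$.

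**Lemma A.1.** For $1\le k\le N\le n$, with $\infty/\infty=1$,
$$R_M(f,\mathbf x)\gtrsim\min\{(\tau_k/\tau_N)^2N/n,\ T_k(f)^2\}.\tag{A.1}$$
Moreover, for $0\le k<n$,
$$\tau_{k+1}\ge2M\quad\text{implies}\quad R_M(f,\mathbf x)\ge T_k(f)^2/8.\tag{A.2}$$

*Proof.* Let $I_i$ indicate that $z_i$ and $\mu_i$ have opposite signs, counting 0 as positive. These are independent fair coins, independent of the $|z_i|$. For any weights in $[0,1]$, the loss is at least
$$\sum_iI_i\{w_i^2z_i^2+(1-w_i)^2\mu_i^2\}.$$
Since $w_i\le M/\tau_i$, this proves (A.2).

The weight in (2) is a nondecreasing concave function of $\lambda_i\in[0,1]$ that vanishes at 0. So either $w_i\le1/2$ for all $i>k$, or $w_i\ge\tau_k/(4\tau_N)$ for all $i\le N$. Given the $|z_i|$, each of the events
$$\sum_{i\le N}I_iz_i^2\ge\tfrac12\sum_{i\le N}z_i^2,\qquad \sum_{i>k}I_i\mu_i^2\ge\tfrac12T_k(f)^2$$
has probability at least $1/2$ by symmetry. Both are increasing in the coins, so they are positively correlated (Harris 1960). Finally, $\sum_{i\le N}z_i^2\ge N\sigma^2/(2n)$ with probability at least $1/12$, by the Paley–Zygmund inequality. This proves (A.1). ∎

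**Lemma A.2.** Consider $q$ estimators of the form (2) with nonrandom weights in $[0,2]$ and risks $R_1,\dots,R_q$. The one selected by $C_p$ has risk at most $3\min_jR_j+O(q/n)$.

*Proof.* For one estimator, put $r_i=1-w_i$. Its loss is $\sum_i(w_iz_i-r_i\mu_i)^2$, and
$$C_p-\|\varepsilon\|_n^2=\sum_i\{r_i^2\mu_i^2+2r_i^2\mu_iz_i-(1-r_i^2)z_i^2+2w_i\sigma^2/n\}.$$
Each of these two variables $X$ has mean $R_j$ and variance at most $8\sigma^2R_j/n$. Hence $\mathbb E(|X-R_j|-R_j/2)_+\le4\sigma^2/n$. Let $\Delta$ be the sum of the $2q$ positive parts. The selected loss is at most $3\min_j(C_p(j)-\|\varepsilon\|_n^2)+4\Delta$. Take expectations. ∎

### Proof of Theorem 1a

Pass to a subsequence along which $\log_nM_n\to L'<\infty$; if there is none, there is nothing to prove. We show that $L'\ge L$.

*Step 1 (designs with comparable spectra).* Fix a large integer $q\ge4$. Let $\Gamma$ be the grid of centers of $l^d$ congruent cells of $[0,1]^d$, where $l$ is a multiple of $4q$ and $n/l^d\to1-1/(3q)$. Inner products on $\Gamma$ and on its subsets are sums divided by $n$. In this proof, $\rho_i,\tau_i,\phi_i,\Pi_i$ without superscripts refer to $\Gamma$, and $J$ denotes the form induced on $\mathcal G|_\Gamma$.

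Put $N^*=n^{a_+}$ and
$$Z=\Big\{x\in\Gamma:\ n^{-1}\sum_{i\le N^*}\phi_i(x)^2>(\log n)^{-2}\Big\}.$$
Then $|Z|\lesssim N^*(\log n)^2$. Split each grid line in the first coordinate direction into blocks of $q$ consecutive points. Choose one point uniformly and independently from each block. Call the resulting set $\widetilde D$, and let $D=\widetilde D\setminus Z$.

The matrix Chernoff inequality (Tropp 2012) gives the following. If independent positive semidefinite $N\times N$ matrices have norms at most $t$ and their expected sum is at most $I/4$, then their sum is at most $I/2$ except with probability $N(e/4)^{1/(4t)}$. Apply this to the contributions of the blocks to the Gram matrix of $\phi_1,\dots,\phi_{N^*}$ on $D$. With probability tending to 1,
$$\|g\|_{\Gamma\setminus D}^2\ge\tfrac12\|g\|_\Gamma^2\quad\text{for all }g\in\operatorname{span}(\phi_1,\dots,\phi_{N^*}).\tag{A.3}$$
For $g\in\mathcal G|_\Gamma$ and $\rho_i>0$ we have $\|g-\Pi_ig\|_\Gamma^2\le J(g)/\rho_i$. Thus (A.3) implies, when $\rho_{N^*}>0$,
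$$\|g\|_\Gamma\lesssim\|g\|_{\Gamma\setminus D}+(J(g)/\rho_{N^*})^{1/2}.\tag{A.4}$$

Call an $n$-point set $\mathbf x$ *admissible* if $\Gamma\setminus D\subset\mathbf x\subset\Gamma$ for some realization satisfying (A.3). For large $q$, such designs belong to $\mathcal U_n(B)$. Extend each eigenvector $\phi_i^{\mathbf x}$ with finite eigenvalue to an element of $\mathcal G|_\Gamma$ of least penalty. This extension is $J$-orthogonal to the elements that vanish on $\mathbf x$, so
$$J(\phi_i^{\mathbf x},h)=\rho_i^{\mathbf x}\langle\phi_i^{\mathbf x},h\rangle_{\mathbf x}\quad\text{for all }h\in\mathcal G|_\Gamma.\tag{A.5}$$
The min–max principle and (A.3) give $\rho_i\le\rho_i^{\mathbf x}\le2\rho_i$ for $i\le N^*$.

*Step 2 (the limiting spectrum).* Say that $h$ has *frequency $k$* if its partial derivatives of each order $0\le j\le\lceil\nu_2\rceil$ are $O(k^{j/d})$. Then $ck^{-\nu/d}h\in\mathcal H^\nu$ for $\nu\le\nu_2$ and a constant $c>0$.

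Let $\Omega$ be the slab where the first coordinate is at most $1/4$. For $k=n^y$ with $0<y<1$, place in $\Omega$ a number $\asymp k$ of disjoint smooth bumps of height 1 and width $\asymp k^{-1/d}$. Let $f_k$ be their sum with independent random signs. It has frequency $k$. On an admissible design each bump has squared norm $\asymp1/k$, and so
$$\|f_k\|_{\mathbf x}^2\asymp1,\qquad\mathbb E\|\Pi_i^{\mathbf x}f_k\|_{\mathbf x}^2\lesssim i/k.\tag{A.6}$$
In particular, if $i=o(k)$, then some choice of signs has $T_i^{\mathbf x}(f_k)\gtrsim1$.

Fix one admissible design for each $n$. If the scale of the penalty depends on the design, normalize $J$ by its scale at this design. The later steps use Lemma A.1 only through (A.1) with $k=N$, which does not involve the scale.

Take $y<y'<a_+$ and $k=n^{y'}$. For suitable signs, the target $ck^{-\nu_1/d}f_k$ has $T_{n^y}^2\gtrsim n^{-2y's(a_+)}$. This exceeds $n^{a_+-1}$ by a power of $n$. By (3) and (A.2), $\tau_{n^y}<2M_n$. Helly's selection theorem gives a further subsequence along which
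$$\log_n\tau_{n^y}\to\Lambda(y)\qquad(a_-<y<a_+),$$
where $\Lambda$ is nondecreasing and $0\le\Lambda\le L'$.

Next take $y<y'<a<z$ in $(a_-,a_+)$. Apply (A.1) with indices $n^y,n^z$ to the target $ck^{-s(a)}f_k$, where $k=n^{y'}$. The second term of the minimum again exceeds $n^{a-1}$ by a power of $n$. Hence the first is at most $n^{a-1+o(1)}$. Letting $a\downarrow y$ yields
$$\Lambda(z)-\Lambda(y)\ge(z-y)/2.\tag{A.7}$$
In particular $\Lambda>0$, so $\rho$ may replace $\tau$ in its definition.

We will show that $\Lambda'(y)\ge s(y)$ wherever the derivative exists. Since $\Lambda$ is monotone, this and (A.7) give $L'\ge\int\Lambda'\ge L$.

*Step 3 (a window where the slope is too small).* Suppose that $\theta=\Lambda'(y)<s(y)$. By (A.7), $\theta\ge1/2$. Choose $\beta\in(\theta,s(y))$, and for a small $\omega>0$ set
$$\kappa=\min(\beta-\theta,\tfrac14),\quad H=n^\omega,\quad W=H^{\kappa/(2\theta+8)},\quad k_j=n^yH^j,\quad\rho=n^{\Lambda(y)}.$$
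If $\omega$ is small enough, then the following hold for large $n$, uniformly over admissible designs:
$$W^{-1}\le\frac{\rho_i^{\mathbf x}}{\rho\,(i/k_0)^\theta}\le W\qquad(k_0/H\le i\le k_4),\tag{A.8}$$
$$T_i^{\mathbf x}(h)\le W(k/i)^\beta\qquad(h\text{ of frequency }k,\ \ k_0\le k\le i\le k_4),\tag{A.9}$$
$$\rho_{k_4}/\rho_{N^*}\le H^{-8\beta},\qquad|Z|/n\le H^{-1}.\tag{A.10}$$

For (A.8), differentiability gives $\Lambda(z)=\Lambda(y)+\theta(z-y)+o(\omega)$ uniformly for $|z-y|\le5\omega$. Use convergence on a sufficiently fine finite grid of values $z$, and monotonicity between grid values. The same bound holds for $\rho_i$.

For (A.9), combine (3) with (A.1), taking both indices equal to $n^{a+\delta}$. This gives
$$T^{\mathbf x}_{n^{a+\delta}}(h)\le k^{s(a)}n^{(a-1)/2+o(1)}=(k/n^a)^{s(a)}n^{o(1)}.$$
Near $y$ we have $s(a)\ge\beta$, and the left side is always $O(1)$. So $\beta$ may replace $s(a)$ on the right. Now let $a$ run through a finite grid of sufficiently small mesh $\delta$.

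Finally, (A.10) follows from (A.7) and $a_+<1$.

*Step 4 (two designs and a test function).* An admissible design omits $n_0=(1/(3q)+o(1))l^d$ points. The set $D$ has at most $l^d/(4q)<n_0$ points in $\Omega$, and more than $2n_0$ points outside it. Order the latter in a fixed way, and let $\mathbf x_0$ omit the first $n_0$ of them.

Partition $[0,1]^d$ into cubes $Q$ of side $\asymp k_3^{-1/d}$. Give them independent random signs $\xi_Q$, and put $\xi=\xi_Q$ on $Q$. Let $\mathbf x_1$ omit the points of $D\cap\Omega$ where $\xi=-1$, together with as many of the last points of $D\setminus\Omega$ as are needed. Then $\mathbf x_0\cup\mathbf x_1=\Gamma$. Labels 0 and 1 on inner products, eigenpairs, and projections refer to these two designs.

Let $\psi_Q$ be rescaled copies of a fixed smooth function, equal to 1 on $Q$ and supported in the concentric cube of twice the side. Take $f=f_{k_0}$, with its signs, the $\xi_Q$, and $\widetilde D$ all independent. Define
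$$\zeta=\sum_Q\xi_Q\psi_Q,\qquad\gamma=\frac1{2q-1},\qquad v=(\zeta-\gamma)f.$$
The function $v$ has frequency $k_3$. On the event (A.3), also define
$$g=\Pi^0_{k_4}f,\qquad u=\sum_{i\le k_4}\rho_i^0\langle f,\phi_i^0\rangle_0\,\phi_i^0.$$
By (A.5), $J(g,h)=\langle u,h\rangle_0$ for all $h\in\mathcal G|_\Gamma$.

Let $\pi$ be the indicator of $\mathbf x_1$. We claim that, with probability tending to 1,
$$T^0_{k_0/W}(f)\gtrsim1,\qquad|\langle u,\zeta f\rangle_0|\le H^{-1}\|u\|_0,\qquad\|\Pi_{k_2}(\pi v)\|_\Gamma\le H^{-1/4}.\tag{A.11}$$
The first bound follows from (A.6) and Markov's inequality. For the second, condition on $\widetilde D$ and $f$. The second moment is then $\sum_Q\langle u,\psi_Qf\rangle_0^2\lesssim\|u\|_0^2/k_3$, and $k_3\ge H^3$.

For the third, let $\tilde\pi=1-\mathbf 1_{\widetilde D}(1-\xi)/2$. Since $v$ is supported in $\Omega$, the functions $\pi v$ and $\tilde\pi v$ differ only on $Z$. By (A.10), their distance is $O(H^{-1/2})$. At every grid point, $\mathbb E\zeta=0$ and $\mathbb E\xi\zeta=1$, so
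$$\mathbb E[\tilde\pi v\mid f]=f\cdot\Big(\frac{1+\gamma}{2q}-\gamma\Big)=0.$$
Given $f$, the values of $\tilde\pi v$ on a cube are independent of those on all but a bounded number of other cubes. The contribution of $Q$ to $\langle\phi_i,\tilde\pi v\rangle_\Gamma$ has square $O(\|\phi_i\mathbf 1_Q\|_\Gamma^2/k_3)$. Hence $\mathbb E\langle\phi_i,\tilde\pi v\rangle_\Gamma^2\lesssim1/k_3$. Summing over $i\le k_2$ gives $O(H^{-1})$, and Markov's inequality proves the claim.

Fix a realization satisfying (A.3) and (A.11).

*Step 5 (contradiction).* We bound $\langle u,v\rangle_0$ from below and from above. Summing (A.8) and (A.9) over dyadic ranges of indices gives, for $e\in\{0,1\}$ and $k_0\le j\le k_4$,
$$\Big(\sum_{j<i\le k_4}(\rho_i^e)^2\langle f,\phi_i^e\rangle_e^2\Big)^{1/2}\lesssim W^2\rho\,(k_0/j)^{\beta-\theta}.\tag{A.12}$$
Adding the indices $i\le k_0$, we get $\|u\|_0\lesssim W^2\rho$. On the other hand,
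$$\langle u,f\rangle_0\ge\rho^0_{k_0/W}\{T^0_{k_0/W}(f)^2-T^0_{k_4}(f)^2\}\gtrsim\rho W^{-1-\theta}.$$
With the second bound in (A.11), this shows that
$$|\langle u,v\rangle_0|\gtrsim\rho W^{-1-\theta}.\tag{A.13}$$

For the upper bound we first transfer approximations between the designs. If $h$ has frequency $k\in[k_0,k_4]$, then
$$\|h-\Pi^e_{k_4}h\|_\Gamma\lesssim W(k/k_4)^\beta\qquad(e=0,1).\tag{A.14}$$
Indeed, by (A.9) the difference $\Pi^0_{k_4}h-\Pi^1_{k_4}h$ satisfies this bound on $\Gamma\setminus D$, and its penalty is $O(\rho_{k_4})$. By (A.4) and (A.10), it satisfies the bound on $\Gamma$. Each projection approximates $h$ on its own design, and the two designs cover $\Gamma$. This proves (A.14).

Now write $v=v_1+v_2+v_3$ on $\Gamma$, where
$$v_1=\Pi^1_{k_1}v,\qquad v_2=(\Pi^1_{k_4}-\Pi^1_{k_1})v,\qquad v_3=v-\Pi^1_{k_4}v.$$
By (A.14), $\|v_3\|_\Gamma\lesssim WH^{-\beta}$.

For $v_1$ we have $J(v_1)\le\rho^1_{k_1}\|v_1\|_1^2$, so $\|v_1\|_\Gamma\lesssim\|v_1\|_1$ by (A.4). Splitting along $\Pi_{k_2}$ and using (A.8) and (A.11),
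$$\|v_1\|_1^2=\langle\pi v,v_1\rangle_\Gamma\lesssim H^{-1/4}\|v_1\|_\Gamma+(J(v_1)/\rho_{k_2})^{1/2}\lesssim(H^{-1/4}+WH^{-\theta/2})\|v_1\|_1.$$
Since $\theta\ge1/2$, this gives $\|v_1\|_\Gamma\lesssim WH^{-1/4}$.

For $v_2$, we use the fact that the two designs share one penalty:
$$\langle u,v_2\rangle_0=J(g,v_2)=\sum_{k_1<i\le k_4}\rho_i^1\langle g,\phi_i^1\rangle_1\langle v,\phi_i^1\rangle_1.$$
By the Cauchy–Schwarz inequality, (A.12), (A.8), and (A.14),
$$|\langle u,v_2\rangle_0|\lesssim W^2\rho H^{\theta-\beta}+\rho^1_{k_4}\|f-g\|_\Gamma\lesssim W^2\rho H^{\theta-\beta}.$$

Altogether, $|\langle u,v\rangle_0|\lesssim W^3\rho H^{-\kappa}$. Since $W^{\theta+4}=H^{\kappa/2}$, this contradicts (A.13). ∎

### Proof of Theorem 1b

We give the construction in a form that also serves for Theorem 3. Fix an integer $b\ge2$ and let $p=\lceil\log n\rceil$. Let $V_j$ consist of the piecewise polynomials of degree less than $p$ in each variable on the cubes of side $b^{-j}$. Its dimension is $N_j=(pb^j)^d$. Jackson's theorem (see Timan 1963), applied on each cube, gives for $f\in\mathcal H^\nu$ functions $g_j\in V_j$ with
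$$\|f-g_j\|_\infty\lesssim N_j^{-\nu/d}.\tag{A.15}$$

Let $j(\nu)$ be the least $j$ with $N_j\ge n^{a(\nu)}$. Put $j_-=j(\nu_2)$, $j_+=j(\nu_1)$, and
$$s_j=\max\{s(\log_nN_j),1/2\},\qquad t_{j_-}=1,\qquad t_{j+1}/t_j=b^{d(s_j+\delta)}.$$
Note that $s_j\ge\nu/d$ for $j<j(\nu)$. With $P_j$ the $L_2$ projection onto $V_j$, define
$$\mathcal G=V_{j_+},\qquad J(g)=\sum_{j_-<j\le j_+}t_j\|P_jg-P_{j-1}g\|_{L_2}^2.$$

For $\mathbf x\in\mathcal U_n(B)$ and nonzero $g\in\mathcal G$, the ratio $\|g\|_n^2/\|g\|_{L_2}^2$ lies in $[1/(2B),2B]$. To see this, divide each cube of the finest level into subcubes of relative side $p^{-2d-3}$. By the Markov and Nikolskii inequalities, the oscillation of $g^2$ on a subcube is $O(1/p)$ times its mean on the cube. The subcubes have volume above $(\log n)^2/n$ because $a_+<1$, so the definition of $\mathcal U_n(B)$ applies to them.

By the min–max principle,
$$\rho_i=0\quad(i\le N_{j_-}),\qquad \frac{t_j}{2B}\le\rho_i\le2Bt_j\quad(N_{j-1}<i\le N_j,\ \ j_-<j\le j_+),\tag{A.16}$$
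and $\rho_i=\infty$ for $i>N_{j_+}$.

Fix $\nu$ and let $j=j(\nu)$. We claim that nonrandom weights with
$$|1-w_i|\lesssim\min(1,\rho_i/t_j),\qquad|w_i|\lesssim\min(1,t_j/\rho_i)\tag{A.17}$$
have risk $O(n^{a(\nu)-1})$. For $l\le j$, (A.15) gives $\|P_lg_j-P_{l-1}g_j\|_{L_2}\lesssim N_l^{-\nu/d}$, and $t_lN_l^{-\nu/d}$ increases geometrically in $l$. Hence
$$|J(g_j,h)|\lesssim t_jN_j^{-\nu/d}\|h\|_n\qquad(h\in\mathcal G).$$
Equivalently, $\sum_{i\le N_{j_+}}\rho_i^2\langle g_j,\phi_i\rangle_n^2\lesssim t_j^2N_j^{-2\nu/d}$. Together with (A.15) and (A.17), this bounds the squared bias by $O(N_j^{-2\nu/d})$. Because $s_l\ge1/2$, the variance is of order at most
$$n^{-1}\Big(N_j+\sum_{l>j}N_l(t_j/t_l)^2\Big)\lesssim N_j/n.$$
This proves the claim.

After $\lceil t_j\rceil$ unit steps, $1-w_i=(1+1/\rho_i)^{-\lceil t_j\rceil}$, which satisfies (A.17). Apply Lemma A.2 to these $O(\log n)$ iterations. Finally, $\log_nt_{j_+}$ is a Riemann sum converging to $L+\delta(a_+-a_-)<L+\delta$. ∎

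### Proof of Theorem 2

*Lower bound.* Let $Q_0=[0,1/3]^d$ and $Q_1=[2/3,1]^d$. For $y\in(a_-,a_+)$, let $\Gamma_e(y)$ be a regular grid of cell centers in $Q_e$, with an even number $k(y)\asymp n^y$ of points. Give it the mean square norm, and let $\rho_e(y)$ be the $(k(y)/2)$th eigenvalue of the induced penalty. Put
$$\Lambda(y)=\liminf_n\ \log_n\min_e\rho_e(y).$$
We need two facts.

(i) If $\rho_e(y)>0$, there is a sign vector $\chi$ on $\Gamma_e(y)$ whose squared distance from every vector of finite penalty at most $\rho_e(y)/8$ is at least $1/8$. Indeed, by averaging, some $\chi$ has squared projection at least $1/2$ onto the last half of the eigenvectors. The competing vector has squared projection at most $1/8$. For $A=ck(y)^{-\nu/d}$, the vector $A\chi$ extends to a function in $\mathcal H^\nu$ supported in $Q_e$.

(ii) For $N\le k(z)$, there is an $N$-point subset of $\Gamma_e(z)$ such that every design giving each of its points mass at least $1/(4N)$ has
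$$\rho^{\mathbf x}_{N/3}\le16\rho_e(z)N/k(z).$$
To see this, let $P$ be the projection matrix onto the first half of the eigenvectors, and select its $N$ largest diagonal entries. The principal submatrix has trace at least $N/2$, so at least $N/3$ of its eigenvalues are at least $1/4$. Thus the range of $P$ has a subspace of dimension at least $N/3$ on which the selected points carry a quarter of the sum of squares. Extend these vectors with least penalty and apply the min–max principle.

First spread the design as evenly as possible over $\Gamma_e(y)$. If $\rho_e(y)\le1/2$, then $\tau_1=\tau_{k(y)/2}=1$. One of two fixed disjoint bumps in $Q_e$ has $T_1\gtrsim1$, so (A.1) gives risk $\gtrsim n^{y-1}$. This contradicts (3) at $\nu_2$.

If instead $\rho_e(y)\ge16M_n$, take $f=A\chi$ with $\nu=\nu_1$. Its projection onto the eigenvectors with $\tau_i<2M_n$ has penalty at most $2M_nA^2$. By (i) and (A.2), the risk is $\gtrsim A^2$, which contradicts (3) at $\nu_1$. Therefore
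$$0\le\Lambda(y)\le\liminf_n\log_nM_n.\tag{A.18}$$

Now take $y<a<z$ in $(a_-,a_+)$ and a small $\delta>0$. Put $N=n^{a+\delta}$ and $k=k(y)$. Observe each point of $\Gamma_{1-e}(y)$ exactly $\lceil Nk^{2s(a)-1}\rceil$ times. These observations have total mass
$$\alpha\asymp n^{\delta-2s(a)(a-y)}=o(1).$$
Spread the others evenly over the subset in (ii). Take $f=A\chi$ on $\Gamma_{1-e}(y)$, with $\nu=d\,s(a)$. Then $\|f\|_n^2=\alpha A^2\asymp N/n$.

Suppose that $\rho_e(z)$ is finite and $128\alpha\rho_e(z)N/k(z)\le\rho_{1-e}(y)$. By (ii), $\Pi_{N/3}f$ has penalty at most $A^2\rho_{1-e}(y)/8$. By (i), $T_{N/3}(f)^2\ge\alpha A^2/8$. Then (A.1) gives risk $\gtrsim n^{a+\delta-1}$, contradicting (3).

Thus $\rho_e(z)\gtrsim\rho_{1-e}(y)k(z)/(\alpha N)$ for both values of $e$. Letting $\delta\to0$,
$$\Lambda(z)\ge\Lambda(y)+(z-a)+2s(a)(a-y).$$
Sending $a$ to either endpoint gives $\Lambda(z)\ge\Lambda(y)+(z-y)\max\{1,2s(z)\}$. Sum over increasingly fine partitions and use (A.18) to obtain the exponent $2L$.

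*Upper bound.* Let $V_j$ be the polynomials of degree less than $2^j$ in each variable, so that $N_j=2^{jd}$ and (A.15) holds. Define $j(\nu)$, $j_\pm$, and $s_j$ as before, but take $t_{j_-}=1$ and $t_{j+1}/t_j=2^{d(2s_j+\delta)}$.

Let $e_\alpha$ be the tensor Chebyshev polynomials on the cube, which satisfy $|e_\alpha|\le1$. Let $l(\alpha)$ be the least $l$ with $e_\alpha\in V_l$. On $\mathcal G=V_{j_+}$ set
$$J\Big(\sum c_\alpha e_\alpha\Big)=\sum_{l(\alpha)>j_-}t_{l(\alpha)}c_\alpha^2.$$

Fix $j=j(\nu)$ and $m=\lceil t_j\rceil$. The level-$l$ coefficients of $g_j$ are those of $g_j-g_{l-1}$. By Bessel's inequality for the Chebyshev weight, their sum of squares is $O(N_l^{-2\nu/d})$. Hence $J(g_j)\lesssim t_jN_j^{-2\nu/d}$. Since $(1-w_i)^2\le\rho_i/m$, the squared bias is $O(N_j^{-2\nu/d})$.

If $u$ is orthogonal to $V_j$ on the design, then
$$\langle u,\mathcal Su\rangle_n=\max_{g\in\mathcal G}\{2\langle u,g\rangle_n-\|g\|_n^2-J(g)\}\le\sum_{l(\alpha)>j}\frac{\langle u,e_\alpha\rangle_n^2}{t_{l(\alpha)}}.$$
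The operator $I-(I-\mathcal S)^m$ is bounded above by both $I$ and $m\mathcal S$. Taking its trace over $V_j$ and its orthogonal complement gives
$$\sum_iw_i^2\le\sum_iw_i\le N_j+m\sum_{l>j}N_l/t_l\lesssim N_j.$$
Lemma A.2 gives the rate, and $\log_nt_{j_+}\to2L+\delta(a_+-a_-)$. ∎

### Proof of Theorem 3

Use the penalty from the proof of Theorem 1b with $j_-=0$, with $\delta$ there equal to 1, and with a large $b$ to be chosen. Put $C_0=3B$. By (A.16), the nonzero eigenvalues of $\mathcal S$ form clusters. Cluster 0 is $\{1\}$, and cluster $j$ lies in $[1/(C_0t_j),C_0/t_j]$.

Set $b_j=t_{j+1}/t_j$, $A=\lceil C_0^2\rceil$, and $A_j=\lceil2\log_2b_j\rceil+2$. Define
$$r_0(\lambda)=1-\lambda,\qquad r_{j+1}(\lambda)=\big\{r_j(\lambda)^{A_j}(1-t_{j+1}\lambda/C_0)\big\}^A.$$
Each $r_j$ is a product of factors $1-\eta\lambda$. Reading them from left to right gives a step schedule with weights $w_i=1-r_j(\lambda_i)$. Each schedule is an initial segment of the next.

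On clusters $l>j$, all factors of $r_j$ lie in $[0,1]$. We show by induction that
$$|r_j|\le t_l/(2t_j)\quad\text{on each cluster }l\le j.$$
This is clear for $j=0$. On a cluster $l\le j$, the expression in braces has absolute value at most
$$2^{-A_j}(t_l/t_j)^2\,t_{j+1}/t_l=2^{-A_j}b_j^2\,t_l/t_{j+1}\le t_l/(2t_{j+1}).$$
On cluster $j+1$ it lies in $[0,1-C_0^{-2}]$, so its $A$th power is at most $1/2$. This completes the induction.

The sum $\Sigma_j$ of the steps in $r_j$ satisfies $\Sigma_{j+1}\le A(A_j\Sigma_j+t_{j+1})$. For large $b$ we have $AA_j\le b_j/2$ for all $j$, and hence $\Sigma_j\le2At_j$. Thus $0\le1-r_j(\lambda)\le2At_j\lambda$ on clusters $l>j$. Also $r_j(1)=0$ and $r_j(0)=1$. The weights therefore lie in $[0,2]$ and satisfy (A.17). Lemma A.2, applied to the ends of these schedules, gives (5) for every fixed $\nu\ge\nu_1$.

It remains to count the steps. The degrees $m_j$ satisfy $m_{j+1}\le2AA_jm_j$. Put $G=\log n/(d\log b)$. Once $p\ge b$, we have $j_+\le G$ and $s_j\le G/(j+1)$ for $j<j_+$. So, for a constant $C$ depending only on $B$ and $d$,
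$$\log m_{j_+}\le\sum_{1\le i\le G}\log\Big(\frac{CG\log b}{i}\Big)\le G\{1+\log(C\log b)\}.$$
For large $b$, this is at most $\delta\log n$. ∎
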